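\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\ha}{\hat a}
\newcommand{\dmin}{\delta_{\min}}
\newcommand{\Galt}{G_{\mathrm{alt}}}

\begin{document}

\title[The worst-case rate of greedy inertial Kaczmarz methods]{On the exact worst-case rate of greedy inertial Kaczmarz methods for coherent linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a consistent linear system whose normalized rows have pairwise inner products of modulus at least $\delta$, and put $\lambda=\sigma_{\min}^2(A)/\|A\|_F^2$. The known analysis of the greedy multi-step inertial randomized Kaczmarz (GMIRK) method gives the squared error a decay exponent of about $\lambda/(1-\delta^2)$ per step. We determine the true exponent in the limit $\lambda\to0$, in the worst case over all systems and all row choices that the greedy criterion allows. As $\delta\to1$, it exceeds the known one by the factor $1.3799\ldots$ for the usual threshold and by $16/9$ for the maximal residual rule. The upper bounds on the error are deterministic, and explicit systems attain them in the limit. In the same sense we show that, for $\delta>0$, projecting onto the last $\ell$ hyperplanes gives an exponent below $\lambda/(1-\delta)$ for every fixed $\ell\ge2$. The maximal residual method that applies inertia only at every second step attains $\lambda/(1-\delta)$. Thus disjoint pairs of rows have a better worst case than overlapping windows of any fixed length.
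\end{abstract}

\maketitle

\section{Introduction}

Let $A\in\R^{m\times n}$ and $b\in\R^m$, and suppose that the linear system
\begin{equation}\label{sys}
Ax=b
\end{equation}
has a solution. Each step of the Kaczmarz method \cite{Kac} projects the iterate onto one of the hyperplanes $H_i=\{x\mid\inn{a_i,x}=b_i\}$, where $a_i^\top$ is the $i$-th row of $A$. Strohmer and Vershynin \cite{SV} proved that random row selection contracts the expected squared error by the factor $1-\lambda$, where $\lambda=\sigma_{\min}^2(A)/\|A\|_F^2$. Bai and Wu \cite{BW} restricted the selection to rows whose residuals pass a threshold, and later gave this threshold a parameter $\theta\in[0,1]$ \cite{BWr}. The original criterion is $\theta=1/2$, and $\theta=1$ is the maximal residual rule.

When the rows are coherent, it pays to project onto two hyperplanes at once. The two-subspace method of Needell and Ward \cite{NW} does so with disjoint pairs of rows, and has greedy versions \cite{GDZ,LXZ}. The oblique projection method \cite{LWBX} and the multi-step inertial method of He, Wang and Dong \cite{HWD} use overlapping pairs. In \cite{HWD} the two-subspace method is identified as an alternated inertial method, and overlapping pairs are found to be superior in both the estimates and the experiments.

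Su, Han, Zeng and Xie \cite{SHZX} combined overlapping pairs with a tightened greedy threshold and called the result GMIRK. By their Theorem 2.4, every step after the second contracts the squared error by the factor
\begin{equation}\label{known}
1-\frac{\sigma_{\min}^2(A)}{(1-\dmin^2)\gamma_2},
\end{equation}
whichever admissible row is selected. Here $\dmin$ is the least correlation between two rows, and $\gamma_2$ is $\|A\|_F^2$ minus the two smallest squared row norms. The same factor was obtained for the maximal residual rule in \cite{WLBL}. To our knowledge, \eqref{known} is the best available guarantee for these methods in terms of these quantities, and no matching example is known. Tight bounds for the cyclic method without inertia were recently given in \cite{YD}.

In this paper, we determine how far \eqref{known} can be improved. We measure a method by its \emph{gain}: the worst-case decay exponent of the squared error, divided by $\lambda$, over systems with $\dmin\ge\delta$ and over all admissible row choices, in the limit $\lambda\to0$. For systems with many rows, \eqref{known} corresponds to the gain $1/(1-\delta^2)$. We prove the following.
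\begin{itemize}
\item The gain of GMIRK has a closed form for every $\theta$ and $\delta$. It exceeds $1/(1-\delta^2)$ whenever $\delta>0$. For $\theta=1$ it equals
\[
\frac{4(1+\delta)}{(1-\delta)(2+\delta)^2}.
\]
\item If the last $\ell\ge2$ hyperplanes are retained and $\delta>0$, the gain is less than $1/(1-\delta)$, and it tends to this value as $\ell\to\infty$. No fixed window improves on the last display by a factor of $9/8$.
\item The alternated inertial method with the maximal residual rule has gain exactly $1/(1-\delta)$. For $\delta>0$ it therefore beats GMIRK, and every longer window, in the worst case.
\end{itemize}
For $\ell\ge3$ we determine the gain only up to a factor $1+O(1/\ell)$.

It is known that a greedy rule is faster than its standard bound when the residual entries have unequal sizes \cite{NSL,HN}. Our starting point is that coherence forces this to happen: a step along one row moves the residual of every other row, so two consecutive residuals cannot both be flat. We express this through a seminorm and then track it over many steps.

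\subsection{Notations and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\sigma_{\min}(A)$ for the smallest nonzero singular value. As in \cite{SHZX}, the rows are assumed to be pairwise linearly independent. Put
\[
\ha_i=\frac{a_i}{\|a_i\|},\qquad \mu_i=\frac{\|a_i\|^2}{\|A\|_F^2},\qquad \dmin=\min_{i\ne j}|\inn{\ha_i,\ha_j}|.
\]
For $e\in\R^n$, let $r(e)\in\R^m$ have entries $r_i(e)=\inn{\ha_i,e}$, and let $\|r\|_\mu^2=\sum_i\mu_ir_i^2$. Thus $\|r(e)\|_\mu^2=\|Ae\|^2/\|A\|_F^2$. Define
\[
\Phi_\theta(e)=\big(\theta\|r(e)\|_\infty^2+(1-\theta)\|r(e)\|_\mu^2\big)^{1/2}.
\]
For $e\in\operatorname{Range}(A^\top)$ we have $\Phi_\theta(e)^2\ge\|r(e)\|_\mu^2\ge\lambda\|e\|^2$.

Let $x^\star$ be the solution of \eqref{sys} nearest to $x^{(0)}$, and let $e_k=x^{(k)}-x^\star$. For both methods below, $e_k\in\operatorname{Range}(A^\top)$. If some $e_k$ vanishes, we set all later errors to zero.

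\subsection{Organization}
Section 2 describes the methods, states the main theorem and proves the convergence estimates. Section 3 constructs the slow systems and completes the proof. Section 4 lists what remains open.

\section{The greedy inertial Kaczmarz methods}

We state both methods as orthogonal projections. With $\ell=2$ and $\theta=1/2$, Algorithm \ref{alg1} is GMIRK; see \cite[Section 2.2]{SHZX}. With $\ell=2$ and $\theta=1$ it is the maximal residual method of \cite{WLBL}. Algorithm \ref{alg2} is the alternated inertial iteration of \cite{NW,HWD} with maximal residual selection. In both algorithms, one step selects one row.

\begin{algorithm}[H]
\caption{Greedy inertial method with window $\ell\ge2$ and parameter $\theta\in[0,1]$}\label{alg1}
For $k=0,1,\ldots$, as long as $Ax^{(k)}\ne b$:
\begin{enumerate}
\item[1:] Let $\Gamma_k$ be $\|A\|_F^2$ minus the $\min\{k,\ell\}$ smallest squared row norms.
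\item[2:] Select any index $i_k$ such that
\[
r_{i_k}(e_k)^2\ge\theta\|r(e_k)\|_\infty^2+(1-\theta)\|Ae_k\|^2/\Gamma_k.
\]
\item[3:] Let $x^{(k+1)}$ be the projection of $x^{(k)}$ onto $\bigcap_{j=\max\{0,k-\ell+1\}}^{k}H_{i_j}$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[H]
\caption{Alternated inertial method with the maximal residual rule}\label{alg2}
For $k=0,1,\ldots$, as long as $Ax^{(k)}\ne b$:
\begin{enumerate}
\item[1:] Select any $i_k$ with $|r_{i_k}(e_k)|=\|r(e_k)\|_\infty$.
\item[2:] Let $x^{(k+1)}$ be the projection of $x^{(k)}$ onto $H_{i_k}$ if $k$ is even, and onto $H_{i_k}\cap H_{i_{k-1}}$ if $k$ is odd.
\end{enumerate}
\end{algorithm}

In Algorithm \ref{alg1}, the last $\min\{k,\ell\}$ selected rows have zero residual at $x^{(k)}$. They are distinct, since a row with zero residual is never selected. Hence $\|Ae_k\|^2\le\Gamma_k\|r(e_k)\|_\infty^2$, and a row of maximal residual is always admissible.

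Put $s_k=|r_{i_k}(e_k)|$. Let $d_k$ be the component of $\ha_{i_k}$ orthogonal to the other rows used in the projection at step $k$. Since $e_k$ is already orthogonal to those rows,
\begin{equation}\label{step}
e_k-e_{k+1}=\pm\frac{s_k}{\|d_k\|^2}d_k,\qquad
\|e_k\|^2-\|e_{k+1}\|^2=\|e_k-e_{k+1}\|^2=\frac{s_k^2}{\|d_k\|^2}.
\end{equation}
Moreover $s_k\ge\Phi_\theta(e_k)$, where $\theta=1$ for Algorithm \ref{alg2}.

A \emph{run} is any sequence of iterates that an algorithm allows. Its \emph{exponent} is
\[
R=\liminf_{k\to\infty}-\frac1k\log\|e_k\|^2\in[0,\infty].
\]
The \emph{gain} of an algorithm at coherence $\delta$ is
\[
\lim_{t\downarrow0}\ \inf\{R/\lambda\mid \dmin\ge\delta,\ \lambda\le t\},
\]
where the infimum is over all consistent systems of all sizes, all initial points and all runs. We denote it by $G_{\ell,\theta}(\delta)$ for Algorithm \ref{alg1} and by $\Galt(\delta)$ for Algorithm \ref{alg2}. Put
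\[
h_\ell=\frac{\delta}{2(1+(\ell-1)\delta)}<\frac1{2\ell},
\]
and let $\tau_\ell$ be the positive root of
\begin{equation}\label{tau}
\tau^2=1+2\theta h_\ell\tau+h_\ell^2\tau^2.
\end{equation}
Then $1\le\tau_\ell\le(1-h_\ell)^{-1}$, and the second inequality is an equality for $\theta=1$.

\begin{theorem}\label{main}
Let $0\le\delta<1$, $0\le\theta\le1$ and $\ell\ge2$. Then
\begin{equation}\label{exact}
G_{2,\theta}(\delta)=\frac{\tau_2^2}{1-\delta^2},\qquad \Galt(\delta)=\frac1{1-\delta},
\end{equation}
and
\begin{equation}\label{window}
\frac{1-2h_\ell}{1-\delta}\le G_{\ell,\theta}(\delta)\le\frac{(1-2h_\ell)\tau_\ell^2}{1-\delta}
\le\frac1{1-\delta}\left(1-\frac{h_\ell^2}{(1-h_\ell)^2}\right).
\end{equation}
In particular, for $\delta>0$,
\[
G_{\ell,\theta}(\delta)<\Galt(\delta)<\frac98\,G_{2,1}(\delta),\qquad \lim_{\ell\to\infty}G_{\ell,\theta}(\delta)=\Galt(\delta).
\]
\end{theorem}

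For GMIRK itself, \eqref{tau} gives
\[
\tau_2=\frac{4(1+\delta)}{\sqrt{16+32\delta+13\delta^2}-\delta},\qquad
\lim_{\delta\to1}\tau_2^2=\frac{8(31+\sqrt{61})}{225}=1.3799\ldots.
\]
Table \ref{tab} lists some values.

\begin{table}[ht]
\caption{The exact gain divided by the known gain $1/(1-\delta^2)$.}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Method & $\delta=0$ & $\delta=0.25$ & $\delta=0.5$ & $\delta=0.9$ & $\delta\to1$\\ \hline
GMIRK ($\ell=2$, $\theta=1/2$) & 1 & 1.117 & 1.218 & 1.351 & 1.380\\ \hline
Maximal residual ($\ell=2$, $\theta=1$) & 1 & 1.235 & 1.440 & 1.717 & $16/9$\\ \hline
Algorithm \ref{alg2} & 1 & 1.250 & 1.500 & 1.900 & 2\\ \hline
\end{tabular}
\end{table}

\subsection{Convergence analysis}

Throughout this subsection, $\delta$ is any number with $0\le\delta\le\dmin$. The first lemma bounds the greedy threshold from below by a linear term plus a seminorm. The linear term alone would give the usual estimate. The seminorm measures how far the residual is from being flat.

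\begin{lemma}\label{semi}
Let $\theta\in[0,1]$ and $\eta\ge0$, and put
\[
\tau=\sqrt{1+2\theta\eta+\eta^2},\qquad \alpha=\frac{1+\theta\eta}{\tau},\qquad \beta=\frac{\theta+\eta}{\tau}\le1.
\]
Let $v\in\operatorname{Range}(A^\top)$ be a unit vector and let $L(e)=\sqrt\lambda\,\inn{v,e}$. There is a seminorm $N$ on $\R^n$ such that
\begin{align}
&\Phi_\theta(e)\ge\alpha L(e)+\beta N(e) &&\text{for all } e\in\R^n,\label{semi1}\\
&\delta-|L(\ha_j)|\le N(\ha_j)\le1 &&\text{for all } j.\label{semi2}
\end{align}
\end{lemma}

\begin{proof}
Choose $y$ with $A^\top y=v$ and $\|y\|\le1/\sigma_{\min}(A)$, and set $f_i=\sigma_{\min}(A)\|A\|_F\,y_i/\|a_i\|$. Then
\[
L(e)=\sum_i\mu_if_ir_i(e),\qquad \|f\|_\mu\le1.
\]
Changing the sign of a row does not affect the statement, so we may assume that all $f_i\ge0$. Put $F=\sum_i\mu_if_i\le1$ and define
\begin{align*}
N_1(e)&=\min_{t\in\R}\sum_i\mu_if_i|r_i(e)-t|+(1-F)\|r(e)\|_\infty,\\
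N_2(e)&=\big(\|r(e)\|_\mu^2-L(e)^2\big)^{1/2}.
\end{align*}
Both are seminorms. The first term of $N_1$ is a distance to a subspace, and the quadratic form in $N_2$ is nonnegative by the Cauchy--Schwarz inequality.

Taking $t=\|r(e)\|_\infty$ shows that $\|r(e)\|_\infty\ge L(e)+N_1(e)$. Also $\sqrt{1+\eta^2}\,\|r(e)\|_\mu\ge L(e)+\eta N_2(e)$. Since $\tau^2=\theta(1+\eta)^2+(1-\theta)(1+\eta^2)$, the Cauchy--Schwarz inequality gives
\begin{align*}
\tau\Phi_\theta(e)&\ge\theta(1+\eta)\|r(e)\|_\infty+(1-\theta)\sqrt{1+\eta^2}\,\|r(e)\|_\mu\\
&\ge(1+\theta\eta)L(e)+\theta(1+\eta)N_1(e)+(1-\theta)\eta N_2(e).
\end{align*}
The last two coefficients add up to $\theta+\eta$. Hence \eqref{semi1} holds for a convex combination $N$ of $N_1$ and $N_2$.

It remains to check \eqref{semi2} for $N_1$ and $N_2$. Write $u_i=r_i(\ha_j)$, so that $\delta\le|u_i|\le1$ for every $i$. The upper bounds are clear, using $t=0$ for $N_1$. The lower bound is trivial for $\delta=0$, so let $\delta>0$. We have $N_2(\ha_j)\ge\|u\|_\mu-|L(\ha_j)|\ge\delta-|L(\ha_j)|$. If $|t|\le\delta$, then
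\[
|u_i-t|-\Big(\delta-\frac{tu_i}{\delta}\Big)=(|u_i|-\delta)\Big(1+\frac{t\operatorname{sgn}u_i}{\delta}\Big)\ge0,
\]
and so $\sum_i\mu_if_i|u_i-t|\ge\delta F-|L(\ha_j)|$. If $|t|>\delta$, the same bound follows from $\sum_i\mu_if_i|u_i-t|\ge|L(\ha_j)-tF|$. Adding $(1-F)\|u\|_\infty\ge(1-F)\delta$ completes the proof.
\end{proof}

The second lemma supplies a potential function for overlapping pairs.

\begin{lemma}\label{scalar}
If $3/4\le q\le1$, $z\ge q$, $0<w\le1$ and $y\in\R$, then
\[
q\Big(\frac{z^2}{w}-1\Big)\ge\frac{w(z+y-2q)}{z}-2(1-q)+\frac{1-w}2+\frac{z^2-y^2}2.
\]
\end{lemma}

\begin{proof}
The left side minus the right side is smallest at $y=w/z$, where it equals
\[
H(w)=q\Big(\frac{z^2}{w}+\frac{2w}{z}-3\Big)+\frac12\Big(3-w-z^2-\frac{w^2}{z^2}\Big).
\]
Since $(2q-1)z(z+2)\ge\frac12\cdot\frac34\cdot\frac{11}4>1$, we have
\[
H(1)=\frac{(z-1)^2}{2z^2}\big((2q-1)z(z+2)-1\big)\ge0.
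\]
Two uses of the arithmetic-geometric mean inequality give
\[
H(w)-H(1)=(1-w)\Big(\frac{qz^2}{w}+\frac{w}{2z^2}+\frac{1+z^{-2}}{2}-\frac{2q}{z}\Big)
\ge(1-w)\Big(\sqrt{2q}-\frac{2q-1}{z}\Big).
\]
This is nonnegative, because $(2q-1)/z\le(2q-1)/q\le1<\sqrt{2q}$.
\end{proof}

\begin{theorem}\label{two}
Let $\Lambda=\tau_2^2\lambda/(1-\delta^2)$, and let $T\ge4$ be an integer with $\Lambda T^3\le1$. Then every run of Algorithm \ref{alg1} with $\ell=2$ satisfies
\[
\|e_{K+T}\|^2\le\frac{\|e_K\|^2}{1+(T-3)\Lambda}\qquad\text{for all }K\ge1.
\]
\end{theorem}

\begin{proof}
We may assume that $v=e_{K+T}$ is nonzero and, by scaling, that $\|v\|=1$. Put
\[
E=\|e_K\|^2-1=\sum_{k=K}^{K+T-1}\|e_k-e_{k+1}\|^2.
\]
We must show that $E\ge(T-3)\Lambda$, so we may also assume $E\le T\Lambda$.

Write $h=h_2$ and $\tau=\tau_2$, and apply Lemma \ref{semi} with this $v$ and with $\eta=h\tau$. By \eqref{tau}, the number $\tau$ in that lemma is our $\tau$. Since $\alpha+\beta\eta=\tau$, we have $\alpha=q\tau$, where $q=1-\beta h\in[3/4,1]$.

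We first show that $L$ is almost constant on the iterates and almost zero on the selected rows. For $K\le k\le K+T$ we have $\|e_k-v\|^2\le TE\le T^2\Lambda\le1/T$ and $\|e_k\|\ge1$. Therefore
\[
L(e_k)=\frac{\sqrt\lambda}{2}\big(1+\|e_k\|^2-\|e_k-v\|^2\big)\ge L_0:=\sqrt\lambda\Big(1-\frac1{2T}\Big).
\]
Since $e_k\perp\ha_{i_{k-1}}$ and $\lambda\le\Lambda$, we also have
\[
|L(\ha_{i_{k-1}})|\le\sqrt\lambda\,\|v-e_k\|\le T\Lambda\le T^{-2}.
\]
Put $n_k=N(\ha_{i_k})$. Then \eqref{semi2} and $v\perp\ha_{i_{K+T-2}}$ give
\begin{equation}\label{nk}
\delta-T^{-2}\le n_{k-1}\le1\quad(K\le k\le K+T),\qquad n_{K+T-2}\ge\delta.
\end{equation}

Next we compare consecutive steps. For $K\le k\le K+T-1$, define
\[
z_k=\frac{s_k}{\tau L_0},\qquad c_k=|\inn{\ha_{i_k},\ha_{i_{k-1}}}|\in[\delta,1),\qquad w_k=\frac{1-c_k^2}{1-\delta^2}\in(0,1].
\]
By \eqref{semi1}, $z_k\ge q+\beta N(e_k)/(\tau L_0)$, and in particular $z_k\ge q$. Here $d_k=\ha_{i_k}\pm c_k\ha_{i_{k-1}}$ and $\|d_k\|^2=1-c_k^2$. For $K\le k\le K+T-2$, the triangle inequality and \eqref{step} therefore yield
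\begin{equation}\label{pair}
z_k+z_{k+1}-2q\ge\frac{\beta N(e_k-e_{k+1})}{\tau L_0}\ge\beta z_k\,\frac{n_k-c_kn_{k-1}}{1-c_k^2}.
\end{equation}
Write $n_k-c_kn_{k-1}=n_k-n_{k-1}+(1-c_k)n_{k-1}$. By \eqref{nk} and $\delta(c_k-\delta)\le(c_k^2-\delta^2)/2$,
\[
\frac{(1-c_k)n_{k-1}}{1-\delta^2}\ge\frac{\delta(1-\delta)-\frac12(c_k^2-\delta^2)-(1-\delta)T^{-2}}{1-\delta^2}\ge2h-\frac{1-w_k}2-T^{-2}.
\]
Multiply \eqref{pair} by $w_k/z_k$, and use $\beta\le1$ and $\beta h=1-q$, to get
\[
\frac{w_k(z_k+z_{k+1}-2q)}{z_k}-2(1-q)+\frac{1-w_k}2\ge\frac{\beta(n_k-n_{k-1})}{1-\delta^2}-T^{-2}.
\]
Lemma \ref{scalar} turns this into
\begin{equation}\label{tele}
q\Big(\frac{z_k^2}{w_k}-1\Big)\ge\frac{\beta(n_k-n_{k-1})}{1-\delta^2}+\frac{z_k^2-z_{k+1}^2}{2}-T^{-2}.
\end{equation}

Finally, sum \eqref{tele} over $K\le k\le K+T-2$. By \eqref{nk}, the terms containing $n_k$ add up to at least $-\beta/(1+\delta)\ge-1$. We also have $z_K^2/2-1\ge q^2/2-1\ge-q$ and $z_{K+T-1}^2/2\le qz_{K+T-1}^2/w_{K+T-1}$. Hence
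\[
\sum_{k=K}^{K+T-1}\frac{z_k^2}{w_k}\ge T-2-\frac1{qT}\ge T-2-\frac4{3T}.
\]
By \eqref{step},
\[
E=\frac{\tau^2L_0^2}{1-\delta^2}\sum_{k=K}^{K+T-1}\frac{z_k^2}{w_k}
\ge\Lambda\Big(1-\frac1T\Big)\Big(T-2-\frac4{3T}\Big)\ge(T-3)\Lambda.\qedhere
\]
\end{proof}

\begin{remark}
For small $\Lambda$, the choice $T=\lfloor\Lambda^{-1/3}\rfloor$ gives $R\ge(1-O(\Lambda^{1/3}))\Lambda$ with an absolute implied constant. Since $(1-2/m)\|A\|_F^2\le\gamma_2\le\|A\|_F^2$, this improves the exponent in \eqref{known} by a factor that tends to $\tau_2^2$ as $m\to\infty$ and $\Lambda\to0$. When $m$ is small or $\Lambda$ is not, \eqref{known} can still be the better estimate.
\end{remark}

For the alternated method, one application of Lemma \ref{semi} suffices, and no smallness assumption is needed.

\begin{theorem}\label{alt}
Every run of Algorithm \ref{alg2} satisfies
\[
\|e_{k+2}\|^2\le\Big(1+\frac{2\lambda}{1-\delta}\Big)^{-1}\|e_k\|^2\qquad\text{for all even }k.
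\]
\end{theorem}

\begin{proof}
We may assume $e_{k+1}\ne0$. Apply Lemma \ref{semi} with $\theta=1$, $\eta=0$ and $v=e_{k+1}/\|e_{k+1}\|$, so that $\alpha=\beta=1$. We have $e_k-e_{k+1}=\pm s_k\ha_{i_k}$ and $L(\ha_{i_k})=0$. Thus $L(e_k)=L(e_{k+1})=\sqrt\lambda\|e_{k+1}\|$, and
\[
s_k+s_{k+1}\ge2\sqrt\lambda\,\|e_{k+1}\|+N(e_k-e_{k+1})\ge2\sqrt\lambda\,\|e_{k+1}\|+\delta s_k.
\]
Since $(1-\delta)^2+(1-\delta^2)=2(1-\delta)$, the Cauchy--Schwarz inequality and \eqref{step} give
\begin{align*}
4\lambda\|e_{k+1}\|^2\le\big((1-\delta)s_k+s_{k+1}\big)^2
&\le2(1-\delta)\Big(s_k^2+\frac{s_{k+1}^2}{1-\delta^2}\Big)\\
&\le2(1-\delta)\big(\|e_k\|^2-\|e_{k+2}\|^2\big).
\end{align*}
The claim follows from $\|e_{k+2}\|\le\|e_{k+1}\|$.
\end{proof}

\begin{remark}
Treating the two steps separately, as in \cite[Theorem 3.1]{HWD} for random pairs, gives the gain $\frac12(1+(1-\delta^2)^{-1})$ for systems with many rows. This is less than $1/(1-\delta^2)$ for $\delta>0$, so separate estimates rank disjoint pairs below overlapping ones. For the maximal residual rule, Theorem \ref{main} shows that the true worst-case ranking is the opposite.
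\end{remark}

For longer windows we bound the average of $\|d_k\|^2$.

\begin{theorem}\label{long}
Every run of Algorithm \ref{alg1} satisfies
\[
\|e_K\|^2\le\exp\Big(-\frac{1-2h_\ell}{1-\delta}\,\lambda\,(K-2\ell+2)\Big)\|e_0\|^2\qquad\text{for all }K\ge0.
\]
\end{theorem}

\begin{proof}
Put $p=\ell-1$. We may assume $K>p$ and $e_K\ne0$. Define
\[
\omega=\frac{\delta}{1+(p-1)\delta}\le\frac1p,\qquad D=1-p\omega\delta=\frac{1-\delta}{1-2h_\ell}\ge1-\delta,
\]
and
\[
g_k=\sum_{j=\max\{0,k-p\}}^{k-1}\big(|\inn{\ha_{i_j},\ha_{i_k}}|-\delta\big),\qquad\text{so that}\quad 0\le g_k\le k(1-\delta).
\]
For $k\ge p$, let $\varsigma_j\in\{\pm1\}$ be a sign of $\inn{\ha_{i_j},\ha_{i_k}}$. Then
\begin{align*}
\|d_k\|^2&\le\Big\|\ha_{i_k}-\omega\sum_{j=k-p}^{k-1}\varsigma_j\ha_{i_j}\Big\|^2\\
&\le1-2\omega(p\delta+g_k)+\omega^2\Big(p+p(p-1)\delta+2\sum_{j=k-p}^{k-1}g_j\Big)
=D-2\omega g_k+2\omega^2\sum_{j=k-p}^{k-1}g_j.
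\end{align*}
Sum over $p\le k<K$. Each $g_j$ occurs in at most $p$ of the inner sums, and $p\omega\le1$. Hence
\[
\sum_{k=p}^{K-1}\|d_k\|^2\le(K-p)D+2\omega\sum_{k<p}g_k\le(K-p)D+(p-1)(1-\delta)\le KD.
\]
By the Cauchy--Schwarz inequality, $\sum_{k=p}^{K-1}\|d_k\|^{-2}\ge(K-p)^2/(KD)\ge(K-2p)/D$. It remains to note that \eqref{step} and $s_k^2\ge\lambda\|e_k\|^2$ imply $\|e_{k+1}\|^2\le\exp(-\lambda\|d_k\|^{-2})\|e_k\|^2$.
\end{proof}

\subsection{A geometric interpretation}
The following picture motivates the examples and is not used in the proofs. Suppose that all rows have mutual inner product close to $\delta$. Measure residuals in units of $\sqrt\lambda\|e_k\|$, and suppose that most of them are centered at $+1$ or $-1$. A step with residual $s$ and window $\ell$ shifts almost all residuals by the same amount $2h_\ell s$.

With overlapping windows, successive shifts have opposite signs. The residuals then swing between $1-h_\ell s$ and $1+h_\ell s$ in modulus. Their maximum is $1+h_\ell s$ and their mean square is $1+h_\ell^2s^2$. Requiring $s$ to lie exactly on the greedy threshold gives equation \eqref{tau}.

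Algorithm \ref{alg2} instead begins each pair with a flat residual. Its plain step has $s=1$ and raises the maximal residual to $1+\delta$. The whole swing is thus spent on the inertial step, which is the one amplified by $1/(1-\delta^2)$. The average progress is
\[
\frac12\Big(1+\frac{(1+\delta)^2}{1-\delta^2}\Big)=\frac1{1-\delta}.
\]

\section{Worst-case examples}

Both slow runs take place in one family of systems. Fix $0<\delta<1$, integers $M\ge2$ and $P\ge1$, and numbers $\nu,\epsilon>0$. In $\R^{M+P+1}$, take unit vectors $u_0,\ldots,u_{M+P-1}$ with mutual inner products $\delta$, and a unit vector $v$ orthogonal to all of them. The Gram matrix of the $u_j$ has smallest eigenvalue $1-\delta$. Let $b=0$, and let the $m=2(M+P)$ rows of $A$ be the normalizations of
\begin{equation}\label{family}
u_j\pm\epsilon v\quad(0\le j<M),\qquad u_j\pm\nu\epsilon v\quad(M\le j<M+P).
\end{equation}
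We call the first group \emph{active} and the second \emph{passive}. The passive rows will never be selected. Their role is to make $\lambda$ as large as the selection rule permits.

The matrix $A$ has full column rank, so $x^\star=0$. The cross terms in $A^\top A$ cancel within each pair of rows. Hence $v$ is an eigenvector of $A^\top A$, and the other eigenvalues stay bounded away from zero as $\epsilon\to0$. With the other parameters fixed, it follows that
\begin{equation}\label{lam}
\dmin\to\delta,\qquad \frac{\lambda}{\epsilon^2}\to\frac{M+P\nu^2}{M+P}\qquad(\epsilon\to0).
\end{equation}
The normalizing factors tend to $1$ and agree within each group. Below we compute residuals with the unnormalized vectors \eqref{family}. Every comparison between the two groups will be strict in the limit, so it survives normalization.

\subsection{Overlapping windows}

\begin{theorem}\label{ex1}
Let $\ell\ge2$, $0\le\theta\le1$, $0<\delta<1$ and $\xi>0$. There are a system \eqref{family} with $|\dmin-\delta|\le\xi$, $\lambda\le\xi$ and $m\ge1/\xi$, and a run of Algorithm \ref{alg1} on it, such that
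\[
R\le\Big(\frac{(1-2h_\ell)\tau_\ell^2}{1-\delta}+\xi\Big)\lambda.
\]
For $\theta=1$, this is the only run from its initial point.
\end{theorem}

\begin{proof}
Write $h=h_\ell$ and $\tau=\tau_\ell$. Let $M$ be the smallest odd integer greater than $\ell$. For $k\in\mathbb Z$, put
\[
u_{[k]}=u_{k\bmod M},\qquad p_k=u_{[k]}+(-1)^k\epsilon v.
\]
The run will select $p_0,p_1,p_2,\ldots$ in turn. We prescribe its contraction factor $\rho<1$, close to $1$, and then solve for $\epsilon$.

\emph{Step 1: an exact orbit.} For a number $c$, put $\kappa=1+(-1)^\ell c$ and
\[
\zeta_j=-c-(-1)^j\quad(1\le j\le\ell),\qquad
\zeta_j=(-1)^{j+1}\rho^{\ell-j}\kappa\quad(\ell\le j\le M).
\]
The two formulas agree at $j=\ell$. Determine $c$ by the linear equation
\begin{equation}\label{ceq}
(1-\delta)c=\delta\sum_{j=1}^M\zeta_j.
\end{equation}
At $\rho=1$, the sum is $1-(\ell-1)c$ for even $\ell$ and $1-\ell c$ for odd $\ell$. The solution is then
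\[
c_0=\frac{\delta}{1+(\ell-2)\delta}\quad(\ell\text{ even}),\qquad c_0=\frac{\delta}{1+(\ell-1)\delta}\quad(\ell\text{ odd}).
\]
So for $\rho$ near $1$, equation \eqref{ceq} has a unique solution $c\in(0,1)$, and $c\to c_0$ as $\rho\to1$. Put $\kappa_0=1+(-1)^\ell c_0$ and $S_0=\kappa_0+c_0+1$. Thus $S_0=2(1+c_0)$ for even $\ell$ and $S_0=2$ for odd $\ell$. In both cases, substitution gives
\begin{equation}\label{ident}
c_0=hS_0,\qquad 4\kappa_0=(1-2h)S_0^2.
\end{equation}

Set $\zeta_0=\zeta_M$ and $\pi_j=\zeta_j+\rho\zeta_{j+1}$ for $0\le j<M$. Then $\pi_j=0$ for $j\ge\ell$. Let $\Pi=\sum_{j=0}^{\ell-1}(-1)^j\pi_j$. At $\rho=1$ this sum telescopes to $\zeta_M-(-1)^\ell\zeta_\ell=2\kappa_0>0$. For $\rho<1$ near $1$ we may therefore define $\epsilon>0$ by
\begin{equation}\label{eps}
\epsilon^2\,\Pi=(1-\delta)(1-\rho).
\end{equation}
Now put
\[
y_k=\frac{(-\rho)^k}{1-\delta}\sum_{j=1}^M\zeta_ju_{[k-j]}+\frac{\rho^k}{\epsilon}v.
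\]
Then $\|y_k\|=\rho^k\|y_0\|$, and \eqref{ceq} gives
\begin{equation}\label{res}
\inn{u_{[k-j]},y_k}=(-\rho)^k(\zeta_j+c)\quad(1\le j\le M),\qquad \inn{u_i,y_k}=(-\rho)^kc\quad(i\ge M).
\end{equation}
In particular, $\inn{p_{k-j},y_k}=(-\rho)^k(\zeta_j+c+(-1)^j)=0$ for $1\le j\le\ell$. By \eqref{eps},
\[
y_k-y_{k+1}=\frac{(-\rho)^k}{1-\delta}\sum_{j=0}^{\ell-1}\pi_ju_{[k-j]}+\frac{\rho^k(1-\rho)}{\epsilon}v
=\frac{(-\rho)^k}{1-\delta}\sum_{j=0}^{\ell-1}\pi_jp_{k-j}.
\]
Hence $y_{k+1}$ is the projection of $y_k$ onto $\{p_k,\ldots,p_{k-\ell+1}\}^\perp$.

\emph{Step 2: the row $p_k$ is admissible at $y_k$.} By \eqref{res}, the active residuals divided by $\rho^k$ are $(-1)^k(\zeta_j+c)\pm1$. We have $|\zeta_j+c|=1$ for $j\le\ell$, and $|\zeta_j+c|\le\rho^{\ell-j}\kappa+c$ for $\ell<j<M$. Both bounds are strictly less than
\[
\zeta_M+c=\rho^{\ell-M}\kappa+c,
\]
because $\rho<1$ and $\kappa+c\ge1$. So $p_k$ is the unique active row of maximal residual. The modulus of its residual is $\rho^kS$, where $S=\zeta_M+c+1\to S_0$. The passive residuals have moduli $\rho^k|\nu\pm c|$. Since $\Gamma_k\ge m-\ell$, the greedy threshold divided by $\rho^{2k}$ is at most
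\begin{equation}\label{thr}
\theta\max\{S,\nu+c\}^2+(1-\theta)\frac{2MS^2+2P(\nu^2+c^2)}{2M+2P-\ell}.
\end{equation}

Fix $0<\nu<S_0/\tau$. By \eqref{ident} and \eqref{tau},
\[
\theta(\nu+c_0)^2+(1-\theta)(\nu^2+c_0^2)=\nu^2+2\theta\nu c_0+c_0^2<S_0^2\Big(\frac1{\tau^2}+\frac{2\theta h}{\tau}+h^2\Big)=S_0^2.
\]
In particular $\nu^2+c_0^2<S_0^2$. If $\theta<1$, it follows that for every sufficiently large $P$ the limit of \eqref{thr} as $\rho\to1$ is strictly less than $S_0^2$. If $\theta=1$, then $\nu+c_0<S_0$, so for $\rho$ near $1$ the row $p_k$ is the unique maximizer among all rows. None of these comparisons depends on $k$. Thus, for $\rho$ near $1$, the row $p_k$ is admissible at $y_k$ for all $k$.

\emph{Step 3: entering the orbit.} The first $\ell-1$ steps use shorter windows and need a separate argument. Let $o_0,\ldots,o_{\ell-2}$ be the unnormalized Gram--Schmidt vectors of $p_0,\ldots,p_{\ell-2}$. For a large number $Q$, put
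\[
e_k=y_{\ell-1}+\sum_{j=k}^{\ell-2}(-1)^jQ^{\ell-1-j}o_j\quad(0\le k\le\ell-2),\qquad e_k=y_k\quad(k\ge\ell-1).
\]
Since $y_{\ell-1}$ is orthogonal to $p_0,\ldots,p_{\ell-2}$, the vector $e_{k+1}$ is the projection of $e_k$ onto $\{p_0,\ldots,p_k\}^\perp$ for $k\le\ell-2$.

Fix such a $k$ and let $\rho\to1$. Then $\epsilon\inn{v,e_k}\to1$, and $o_k$ tends to the corresponding Gram--Schmidt vector $\bar o_k$ of $u_0,u_1,\ldots$. Consequently
\[
\inn{u_i,e_k}\to(-1)^kQ^{\ell-1-k}\big(\inn{u_i,\bar o_k}+O(1/Q)\big).
\]
The inner product $\inn{u_i,\bar o_k}$ is $0$ for $i<k$, and it is $\|\bar o_k\|^2\ge1-\delta$ for $i=k$. For $i>k$ it is $\|\bar o_k\|^2-(1-\delta)$, because $u_k-u_i$ is orthogonal to $u_0,\ldots,u_{k-1}$. So for large $Q$, the two largest limiting residuals belong to $u_k\pm\epsilon v$. Of these two, the residual of $p_k$ is larger in modulus by $2$. Fix such a $Q$. For $\rho$ near $1$, the row $p_k$ is then the unique maximizer at $e_k$, and hence is admissible. Together with Steps 1 and 2, this shows that $\{e_k\}_{k\ge0}$ is a run.

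\emph{Step 4: the exponent.} This run has $R=-2\log\rho$. By \eqref{eps}, \eqref{ident} and \eqref{lam}, as $\rho\to1$,
\[
\frac{R}{\epsilon^2}\to\frac{4\kappa_0}{1-\delta}=\frac{(1-2h)S_0^2}{1-\delta},\qquad
\frac R\lambda\to\frac{(1-2h)S_0^2}{1-\delta}\cdot\frac{M+P}{M+P\nu^2}.
\]
Choose $\nu$ close to $S_0/\tau$, then $P$ large, then $Q$ large, and finally $\rho$ close to $1$.
\end{proof}

\subsection{Disjoint pairs}

\begin{theorem}\label{ex2}
Let $0<\delta<1$ and $\xi>0$. There are a system \eqref{family} with $|\dmin-\delta|\le\xi$, $\lambda\le\xi$ and $m\ge1/\xi$, and a run of Algorithm \ref{alg2} on it, such that $R\le\big((1-\delta)^{-1}+\xi\big)\lambda$.
\end{theorem}

\begin{proof}
Take $M=2$ and $0<\nu<2$. For small $\epsilon$, define $\rho\in(0,1)$ and the even iterates by
\[
\frac{1-\rho}{1+\rho}=\frac{2\epsilon^2}{1-\delta},\qquad
e_{2k}=\rho^k\Big((-1)^k\frac{u_0-u_1}{1-\delta}+\frac v\epsilon\Big).
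\]
Exchanging $u_0$ and $u_1$ is a symmetry of the system, so it suffices to check the first two steps.

At $e_0$, the rows $u_0+\epsilon v$, $u_0-\epsilon v$, $u_1+\epsilon v$, $u_1-\epsilon v$ have residuals $2,0,0,-2$, and the passive rows have residuals $\pm\nu$. Select $u_0+\epsilon v$. As $\epsilon\to0$, the residuals after this step tend to $0,-2,-2\delta,-2-2\delta$ and $\pm\nu-2\delta$. Thus $u_1-\epsilon v$ is selected next. The vector $e_2$ is orthogonal to both selected rows, and
\[
e_0-e_2=\frac{1+\rho}{1-\delta}\big((u_0+\epsilon v)-(u_1-\epsilon v)\big)
\]
lies in their span. So $e_2$ is the iterate after two steps.

It follows that $R=-\log\rho$ and $R/\epsilon^2\to4/(1-\delta)$. By \eqref{lam}, it remains to take $\nu$ close to $2$, then $P$ large, and then $\epsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The errors are nonincreasing in norm. Hence Theorem \ref{two} gives $R\ge T^{-1}\log(1+(T-3)\Lambda)$ whenever $T\ge4$ and $\Lambda T^3\le1$. Letting $\lambda\to0$ and then $T\to\infty$ yields $G_{2,\theta}(\delta)\ge\tau_2^2/(1-\delta^2)$. Theorems \ref{alt} and \ref{long} give the other two lower bounds.

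For the upper bounds, apply Theorems \ref{ex1} and \ref{ex2} with a coherence $\delta'\in(\delta,1)$, so that $\dmin\ge\delta$ for small $\xi$. Let $\xi\to0$ and then $\delta'\downarrow\delta$. Since $1-2h_2=1/(1+\delta)$, this proves \eqref{exact} and the middle inequality of \eqref{window}. The last inequality of \eqref{window} follows from $\tau_\ell\le(1-h_\ell)^{-1}$. The remaining assertions follow from $0<h_\ell<1/(2\ell)$ and
\[
(1-\delta)G_{2,1}(\delta)=1-\Big(\frac{\delta}{2+\delta}\Big)^2>\frac89.\qedhere
\]
\end{proof}

\begin{remark}
The examples have unit rows and arbitrarily large $m$, so $\gamma_2/\|A\|_F^2\to1$. They therefore also show that the exponent in \eqref{known} cannot be multiplied by any constant larger than $\tau_2^2$. In particular, \eqref{known} is asymptotically sharp at $\delta=0$.

Suppose that the sampling rule gives positive probability to every admissible row, as the rule of \cite{BW} and uniform sampling do. Then every initial segment of the run in Theorem \ref{ex1} has positive probability. So the same limit applies to every deterministic error bound for such a rule.
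\end{remark}

\subsection{Arbitrary row-action methods}
The value $1/(1-\delta)$ is also a barrier for other methods, provided that the error bound has no substantial prefactor. This follows from the standard span argument for lower bounds; see \cite[Chapter 2]{Nes}.

\begin{proposition}\label{span}
Let $m$ be even and $0\le\delta<1$. Let $A\in\R^{m\times m}$ have unit rows with mutual inner products $\delta$, and let $x^\star=\sum_j(-1)^ja_j$. Every $x$ in the span of $k$ rows satisfies
\[
\|x-x^\star\|^2\ge\Big(1-\frac{k\lambda}{1-\delta}\Big)\|x^\star\|^2.
\]
\end{proposition}

\begin{proof}
We have $\lambda=(1-\delta)/m$, $\inn{a_j,x^\star}=(-1)^j(1-\delta)$ and $\|x^\star\|^2=m(1-\delta)$. The Gram matrix of any $k$ rows has all eigenvalues at least $1-\delta$. Hence the projection of $x^\star$ onto their span has squared norm at most $k(1-\delta)$.
\end{proof}

Consider any method for which $x^{(k)}-x^{(0)}$ lies in the span of $k$ rows, with arbitrary selection and memory. Suppose that, on systems with $\dmin\ge\delta$, it satisfies
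\[
\|e_k\|^2\le(1+o(1))\exp(-g\lambda k)\|e_0\|^2,
\]
where the $o(1)$ term tends to zero with $\lambda$, uniformly in $k$ and in the system. Apply Proposition \ref{span} with $x^{(0)}=0$ and $k=\lfloor tm\rfloor$, and let $m\to\infty$ and then $t\to0$. This gives $g\le1/(1-\delta)$. By Theorem \ref{alt}, Algorithm \ref{alg2} satisfies such a bound for every $g<1/(1-\delta)$, so it is optimal in this class. The restriction on the prefactor matters: accelerated methods \cite{LW} can have much better exponents after an initial phase.

\section{Concluding remarks}

We have found the exact worst-case gain of GMIRK for ill-conditioned systems, for every coherence and every threshold parameter. The known gain can be improved by the factor $\tau_2^2<16/9$ and by no more. Longer windows approach $1/(1-\delta)$, but for $\delta>0$ no fixed window reaches it. Maximal residual selection with disjoint pairs does reach it. These comparisons concern worst cases and do not order the methods on an individual system.

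Two questions remain. For $\ell\ge3$, the bounds in \eqref{window} differ by the factor $\tau_\ell^2<(1-1/(2\ell))^{-2}$, and we have not determined the exact gain. For $\theta<1$, we have not determined the worst-case rate in expectation under a particular sampling rule, which may be better than the deterministic rate found here.

\begin{thebibliography}{99}

\bibitem{BW} Z.-Z. Bai and W.-T. Wu. On greedy randomized Kaczmarz method for solving large sparse linear systems. \emph{SIAM J. Sci. Comput.}, 40(1):A592--A606, 2018.

\bibitem{BWr} Z.-Z. Bai and W.-T. Wu. On relaxed greedy randomized Kaczmarz methods for solving large sparse linear systems. \emph{Appl. Math. Lett.}, 83:21--26, 2018.

\bibitem{GDZ} F. Geng, L.-X. Duan, and G.-F. Zhang. Greedy Kaczmarz algorithm using optimal intermediate projection technique for coherent linear systems. \emph{Numer. Math. Theory Methods Appl.}, 15(2):464--483, 2022.

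\bibitem{HN} J. Haddock and D. Needell. On Motzkin's method for inconsistent linear systems. \emph{BIT}, 59:387--401, 2019.

\bibitem{HWD} S. He, Z. Wang, and Q.-L. Dong. Inertial randomized Kaczmarz algorithms for solving coherent linear systems. arXiv:2306.08185, 2023.

\bibitem{Kac} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, 35:355--357, 1937.

\bibitem{LXZ} T. Li, M.-L. Xiao, and X.-F. Zhang. Two-dimensional greedy randomized Kaczmarz methods for solving large-scale linear systems. arXiv:2506.20940, 2025.

\bibitem{LWBX} W. Li, Q. Wang, W. Bao, and L. Xing. Kaczmarz method with oblique projection. \emph{Results Appl. Math.}, 16:100342, 2022.

\bibitem{LW} J. Liu and S. J. Wright. An accelerated randomized Kaczmarz algorithm. \emph{Math. Comp.}, 85:153--178, 2016.

\bibitem{NW} D. Needell and R. Ward. Two-subspace projection method for coherent overdetermined systems. \emph{J. Fourier Anal. Appl.}, 19(2):256--269, 2013.

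\bibitem{Nes} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NSL} J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, and A. Virani. Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph. In \emph{Proc. UAI}, pages 547--556, 2016.

\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.}, 15(2):262--278, 2009.

\bibitem{SHZX} Y. Su, D. Han, Y. Zeng, and J. Xie. On greedy multi-step inertial randomized Kaczmarz method for solving linear systems. arXiv:2308.00467, 2023.

\bibitem{WLBL} F. Wang, W. Li, W. Bao, and L. Liu. Greedy randomized and maximal weighted residual Kaczmarz methods with oblique projection. arXiv:2106.13606, 2021.

\bibitem{YD} R. Yu and J. Diakonikolas. Tight convergence bounds for the classical Kaczmarz method. arXiv:2609.32034, 2026.

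\end{thebibliography}

\end{document}
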